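# Nearly ETH-Tight Bounds for Drift-Plus-Penalty and Peak-Age Scheduling in a Rayleigh-Fading Multiple Access Channel with Heterogeneous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pappas, Björnson and Larsson proposed a Drift-Plus-Penalty (DPP) scheduler for a data queue and an energy harvesting sensor that share a receiver with multi-packet reception. They noted that its decision space grows exponentially with the number $K$ of nodes. We study how much of this cost is avoidable in their Rayleigh-fading model, with node-dependent gains and decoding thresholds. We consider the per-slot DPP decision and the minimization of the weighted peak age of always-charged sensors. Both problems can be solved within relative error $\varepsilon$ in $K^{O(1)}e^{O(L^2)}$ operations, where $L=\ln(1/\varepsilon)$. Our main result is that this is nearly optimal under the Exponential Time Hypothesis (ETH): the exponent cannot be reduced to $o(L^2/\ln L)$, so neither problem has a fully polynomial approximation scheme. Our algorithms attain the exponent $O(L^2/\ln L)$ whenever $\ln K\le L^{1-\alpha}$ for a fixed $\alpha>0$. Under ETH, time exponential in $K$ becomes necessary exactly when $L$ reaches the order $\sqrt{K\ln K}$. The hard networks have small and unequal thresholds.

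## I. Introduction

The Age of Information (AoI) measures how old the newest update held by a destination is. When sensors and data users share a channel, a scheduler has to keep the ages small and the data queues stable. A receiver with multi-packet reception (MPR) can decode several packets in one slot, so the scheduler chooses a *set* of transmitters.

Chen et al. [1] studied this problem for one grid-connected data node and one energy harvesting (EH) sensor. In every slot, their DPP policy evaluates all possible sets and activates the one with the largest weighted sum of success probabilities. In discussing larger networks, they point out that the number of sets is exponential in the number of nodes.

It is not clear that all these sets must be examined. With one receiver and Rayleigh fading, each node is described by only a weight, a gain and a threshold. The decision resembles a knapsack problem, and one might expect an algorithm polynomial in $K$ and $1/\varepsilon$. We show that the exponential dependence on $K$ can be removed, but that under ETH the dependence on $1/\varepsilon$ must then be quasi-polynomial.

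### A. Related Works

Age minimization under general interference constraints is studied in [2], where peak-age minimization is reduced to a convex program over activation frequencies. The DPP method comes from Lyapunov optimization, which also tolerates approximate decisions [3]. In [4], random access probabilities are optimized for AoI in a capture channel.

For general networks of links, Dams, Hoefer and Kesselheim [5] transfer scheduling algorithms from the non-fading model to Rayleigh fading at a loss of $O(\log^*K)$. Halldórsson and Tonoyan [6] reduce the loss to a constant, also with weights. Our Lemma 4 adapts their idea of thinning an optimal solution. These reductions do not give arbitrary accuracy. We know of no earlier approximation scheme or running-time lower bound for the common-receiver problems considered here.

Our algorithm summarizes interference by power sums. This idea comes from the covers for sums of independent random variables in [7], [8]. Cover-size lower bounds such as those in [8] limit that technique, but not arbitrary algorithms. Gandikota, Ghazi and Grigorescu [9] prove that choosing a subset of $n$ numbers with exactly prescribed power sums is NP-hard for up to $c\ln n/\ln\ln n$ powers. Our reduction handles $\Theta(\sqrt{n/\ln n})$ powers with linear size. It matches them only approximately, so it does not strengthen their theorem. Nearly ETH-tight approximation schemes are known for some other problems, such as load balancing [10]. Grouping a sparse instance into a few buckets is a familiar step in ETH reductions [11].

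### B. Contributions

The results below concern the per-slot DPP decision, with any mix of data nodes and EH sensors, and the weighted peak AoI (PAoI) of always-charged sensors. Gains and thresholds may depend on the node.

1. We prove that both problems are NP-hard. Under ETH, an approximation scheme that is polynomial in the input length needs a factor $\exp(\Omega(L^2/\ln L))$ in its running time (Theorem 1).
2. We give deterministic schemes that use $K^{O(1)}\exp\big(O(L^2/\ln(2+L/\ln K))\big)$ operations (Theorem 2).
3. The two exponents differ by a factor $O(\ln L)$ in general, and by a constant when $\ln K\le L^{1-\alpha}$. Under ETH, they determine the accuracy at which exponential time becomes necessary (Corollary 1).

## II. System Model

We consider the $K$-node version of the slotted channel in [1], with $K\ge2$. A data node $i$ has Bernoulli arrivals of rate $\lambda_i$ and backlog $Q_i(t)$. A sensor $i$ has a priority $c_i>0$ and sends a fresh sample whenever it transmits. The indicator $H_i(t)$ equals one when its battery is non-empty.

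### A. PHY Model and Success Probabilities

Node $i$ has mean received SNR $\beta_i>0$ and SINR threshold $\theta_i>0$. Let $s_i=\theta_i/\beta_i$. The received powers are exponential and independent across nodes and slots. When the set $S$ transmits, node $i\in S$ therefore succeeds with probability

$$
p_i(S)=p_{i/i}\,\pi_i(S),\qquad p_{i/i}=e^{-s_i},\qquad \pi_i(S)=\prod_{j\in S\setminus\{i\}}\frac1{1+s_i\beta_j}. \tag{1}
$$

For $K=2$ these are the formulas of [1]. We set $p_i(S)=0$ for $i\notin S$, and denote by $\mathcal R$ the convex hull of the vectors $p(S)$.

### B. Age of Information

The age $A_i(t)$ of a sensor returns to one after a success and otherwise grows by one. Under a policy with bounded age, the average PAoI of a sensor is the reciprocal of its delivery rate [1], [2]. If all nodes are always-charged sensors, every long-run rate vector is dominated by a point of $\mathcal R$. Conversely, each point of $\mathcal R$ is attained by drawing the active set from a fixed distribution.

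### C. Problem Formulation

The DPP policy assigns weight $w_i=Q_i(t)$ to a data node and $w_i=Vc_iH_i(t)A_i(t)$ to a sensor, where $V>0$ is a parameter. Its PAoI variant uses virtual queues for the sensors. In both cases the per-slot problem is

$$
F^*=\max_S F(S),\qquad F(S)=\sum_i w_i\,p_i(S),\qquad w_i\ge0. \tag{P1}
$$

For a network consisting of always-charged sensors, the minimum weighted PAoI is

$$
A_p^*=\min_{r\in\mathcal R} f(r),\qquad f(r)=\sum_i\frac{c_i}{r_i}. \tag{P2}
$$

The gains, thresholds, weights and priorities are rational, and $N$ denotes the input length. Throughout, $0<\varepsilon\le1/10$ and $L=\ln(1/\varepsilon)$. An *$\varepsilon$-approximation* is a number within a factor $1\pm\varepsilon$ of the optimum. Our algorithms also return a schedule attaining that number.

A not-all-equal 3-SAT formula has $m$ clauses, each with three literals on distinct variables. It is satisfiable if some assignment gives every clause both a true and a false literal. Deciding this is NP-hard. ETH states that, for some $c>0$, 3-SAT on $v$ variables has no deterministic algorithm with running time $2^{cv}$ times a polynomial. By the sparsification lemma [12] and the standard linear-size reduction, ETH implies that, for some $c>0$, not-all-equal 3-SAT cannot be decided in time $O(2^{cm})$.

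## III. Lower Bound

We build a network in which a target performance is reachable only if the nodes can be split into two groups that cause almost the same interference. Finding such a split encodes a formula.

Fix a formula with $m$ clauses, where $m$ exceeds a sufficiently large absolute constant. Let $k$ be the least integer with $k^2\lceil\log_2k\rceil\ge m$. All implied constants in this section are absolute.

### A. From a Formula to Power Sums

The usual subset-sum reduction uses numbers with $\Theta(m)$ bits. The next lemma spreads the formula over $O(k)$ equations whose numbers have only $O(k\ln k)=O(\sqrt{m\ln m})$ bits.

**Lemma 1.** *One can construct in polynomial time distinct positive integers $b_1,\dots,b_{5k}\le k^{O(1)}$ and a set $Y$ of $\Theta(m)$ items. Each item $y$ has a location $a(y)\in\{1,\dots,5k\}$ and an integer label $0\le\ell_y\le k^{O(k)}$. For signs $\sigma\in\{\pm1\}^Y$, put*

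$$
u_a=\sum_{y:\,a(y)=a}\sigma_y\ell_y,\qquad I_i=\sum_{a=1}^{5k}u_ab_a^i .
$$

*The construction has the following properties.*

1. *If the formula is satisfiable, some $\sigma$ gives $I_i=0$ for all $0\le i<4k$.*
2. *If some $\sigma$ gives $I_i=0$ for all $0\le i<3k$, the formula is satisfiable.*

*Proof:* See Appendix A.

The difference between $3k$ and $4k$ lets us replace exact equations by a numerical gap. For $z_1,\dots,z_n\in(0,1)$ and $\sigma\in\{\pm1\}^n$, define

$$
M_i=\frac12\sum_{j=1}^n\sigma_jz_j^i,\qquad \|M\|=\sum_{i\ge1}i\,|M_i| .
$$

**Lemma 2.** *One can construct in polynomial time $n=\Theta(m)$ rationals $z_j\in(0,n^{-10}]$ and a rational $\gamma\in(0,1)$ with $\ln(1/\gamma)=O(\sqrt{n\ln n})$, such that the following hold.*

1. *If the formula is satisfiable, some $\sigma$ gives $\|M\|\le\gamma/n$.*
2. *Otherwise, for every $\sigma$, the number $\bar M=\max_{1\le i\le n}|M_i|$ satisfies $\bar M\ge\gamma$ and $\|M\|\le n^2\bar M$.*

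*Proof:* See Appendix B.

### B. From Power Sums to a Network

Given these numbers, we form a network with $K=n+1$ nodes:

$$
\theta_0=n^{-9},\quad\beta_0=1;\qquad\quad \theta_j=z_j,\quad \beta_j=\frac{z_j}{1-z_j}\quad(1\le j\le n). \tag{2}
$$

A sign vector $\sigma$ corresponds to the decision $S_\sigma=\{0\}\cup\{j:\sigma_j=1\}$.

**Lemma 3.** *For network (2), there are positive weights $w_j$ and priorities $c_j$ such that $F^\circ=\sum_{j=0}^n\sqrt{c_jw_j}$ lies in $[n^9,n^9+1]$, and $F(S)\le1$ whenever $0\notin S$. Moreover, for every $\sigma$,*

$$
F(S_\sigma)\le F^\circ-\frac12\sum_{i\ge1}\frac{M_i^2}{i}+n^{-8}\|M\|^2, \tag{3}
$$

$$
f\Big(\tfrac12p(S_\sigma)+\tfrac12p(S_{-\sigma})\Big)\le F^\circ+2\|M\|^2 . \tag{4}
$$

*The weights and priorities lie between $n^{-O(1)}$ and $n^{O(1)}$. They can be computed in time polynomial in $n$ and the number of required digits.*

*Proof:* See Appendix C.

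**Remark 1.** Node 0 has a large weight, so it is worth scheduling in every slot. The loss it suffers acts as an almost linear price on received power. The other weights cancel all first-order gains around a balanced split. The relation between $\theta_j$ and $\beta_j$ in (2) then makes the leading quadratic term negative definite in all the power sums at once.

### C. Hardness of the Two Problems

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for each of (P1) and (P2), with node-dependent gains and thresholds. They hold even if all input parameters lie in $[K^{-C},K^C]$.*

1. *Computing an $\varepsilon$-approximation with $\varepsilon=\exp(-C\sqrt{K\ln K})$ is NP-hard. Under ETH, there is $c>0$ such that it cannot be done in time $N^{O(1)}2^{cK}$.*
2. *Under ETH, there is $c'>0$ such that no algorithm computes an $\varepsilon$-approximation for every $\varepsilon$ in time*
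$$
N^{O(1)}\exp\big(c'L^2/\ln L\big).
$$
*In particular, no algorithm does so in time polynomial in $N$ and $1/\varepsilon$.*

*Proof:* See Appendix D.

## IV. Approximation Scheme

We now show that Theorem 1 is nearly tight. Define

$$
\Lambda=\frac{L^2}{\ln(2+L/\ln K)}.
$$

We count arithmetic operations and treat the numbers $p_{i/i}$ as given. Rational approximations of them with relative error $O(\varepsilon)$ suffice. Once these are supplied, the algorithms can be run on numbers of length polynomial in the input length and $1/\varepsilon$.

### A. The DPP Decision

We first discard the nodes of weight zero. Thus a node with an empty queue or battery is never scheduled. If no node remains, the empty set is optimal.

**Lemma 4.** *There is a non-empty set $S^\circ$ with $F(S^\circ)\ge(1-2\varepsilon)F^*$ and $\pi_i(S^\circ)\ge\varepsilon^2$ for all $i\in S^\circ$.*

*Proof:* See Appendix E.

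The algorithm guesses a *pivot* $i_0$, the member of $S^\circ$ with the largest $s_i$. For a given pivot, put

$$
x_j=s_{i_0}\beta_j,\qquad t_j=s_j/s_{i_0},\qquad J=\{j\ne i_0:\ t_j\le1,\ x_j\le\varepsilon^{-2}\}.
$$

For $U\subseteq J$, let $\phi_U(t)=\sum_{j\in U}\ln(1+tx_j)$. By (1),

$$
F(U\cup\{i_0\})=\sum_{i\in U\cup\{i_0\}}v_i\,e^{-\phi_U(t_i)},\qquad v_i=\frac{w_i\,p_{i/i}(1+\theta_i)}{1+s_i\beta_{i_0}}. \tag{5}
$$

Hence the objective is additive once $\phi_U$ is known on $[0,1]$. To describe this function briefly, set

$$
\tau=\min\Big\{\frac12,\sqrt{\frac{\ln K}{L}}\Big\},\qquad R=\Big\lceil\frac{\ln(10L/\varepsilon)}{\ln(1/\tau)}\Big\rceil,\qquad \zeta=\tau\Big(\frac{\varepsilon}{5LR}\Big)^2 .
$$

Call $j$ *heavy* if $x_j>\tau$, and *light* otherwise. The *signature* of $U$ consists of:

- the multiset of the values $\lfloor x_j/\zeta\rfloor$ over its heavy nodes;
- the sum of $\lfloor Kx_j/\varepsilon\rfloor$ over its light nodes;
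- for each $2\le r\le R$, the sum of $\lfloor x_j^r/\zeta\rfloor$ over its light nodes.

A signature is *admissible* if the multiset has at most $4L/\tau$ entries and the first sum is at most $4LK/\varepsilon$.

**Lemma 5.** *The subsets of $J$ have at most $Ke^{O(\Lambda)}$ different admissible signatures. If $U$ and $U'$ have the same admissible signature, then $|\phi_U-\phi_{U'}|\le4\varepsilon$ on $[0,1]$.*

*Proof:* See Appendix F.

> **Algorithm 1: Approximate DPP decision**
>
> 1. For each pivot $i_0$, list the admissible signatures $g$ of subsets of $J$. Keep one representative $U_g$ of each.
> 2. For each $g$, find a set $U\subseteq J$ with signature $g$ that maximizes $\sum_{i\in U}v_i\,e^{-\phi_{U_g}(t_i)}$.
> 3. Among all sets $U\cup\{i_0\}$ found, return one with the largest value of $F$.

### B. PAoI Optimization and Overall Complexity

For (P2), we call Algorithm 1 inside a Frank–Wolfe iteration [13], with weights $w_i=c_i/r_i^2$.

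**Theorem 2.** *For arbitrary gains and thresholds in (1), there are deterministic algorithms that compute*

1. *a set $S$ with $F(S)\ge(1-\varepsilon)F^*$, in $K^4e^{O(\Lambda)}$ operations;*
2. *a distribution over sets whose rate vector $r$ satisfies $f(r)\le(1+\varepsilon)A_p^*$, in $K^{O(1)}e^{O(\Lambda)}$ operations.*

*Proof:* See Appendix G.

**Corollary 1.** *Assume ETH and ignore factors polynomial in the input length. For both problems:*

1. *For fixed $\alpha\in(0,1)$, the best worst-case running time on instances with $\ln K\le L^{1-\alpha}$ is $\exp(\Theta(L^2/\ln L))$.*
2. *Time $2^{o(K)}$ suffices if $L=o(\sqrt{K\ln K})$, and does not suffice if $L\ge C\sqrt{K\ln K}$.*

*Proof:* In the first case $\Lambda\le L^2/(\alpha\ln L)$. The hard instances of Theorem 1 have $\ln K=O(\ln L)$, so they belong to this class.

For the second case, let $L=o(\sqrt{K\ln K})$. If $L\le K^{1/4}$, then $\Lambda=O(\sqrt K)$. Otherwise $\Lambda=O(L^2/\ln K)=o(K)$. The negative statement is part 1 of Theorem 1. ∎

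**Remark 2.** Approximate decisions preserve stability with a small margin, by the usual drift argument [3]. Suppose that some $r\in\mathcal R$ satisfies $(1-\varepsilon)r_i\ge\lambda_i+\xi$ for all data nodes, with $\xi>0$. Use the AoI weights of Section II-C and the set $S(t)$ from Theorem 2. The conditional drift of $\frac12\sum_iQ_i^2+V\sum_ic_iA_i$ is at most

$$
K+V\sum_ic_i+\sum_i\lambda_iQ_i-F(S(t))\le K+V\sum_ic_i-\xi\sum_iQ_i ,
$$

because $F(S(t))\ge(1-\varepsilon)\,w\cdot r$. Summing over time bounds the time-average expected total backlog by $(K+V\sum_ic_i)/\xi$.

### C. Discussion on Further Extension

Three questions remain open. First, the two exponents can differ by a factor up to order $\ln L$ when $\ln K\ge L^{1-o(1)}$. Second, the hard networks use unequal thresholds far below 0 dB, so a faster scheme may exist for a common threshold. Third, we have not determined the complexity of minimizing the long-run average AoI over all policies.

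The constants in the reduction are large, and the lower bound should be read as an asymptotic statement.

## V. Conclusions

We studied the cost of extending the scheduler of [1] to many heterogeneous nodes under Rayleigh fading. The DPP decision, and the weighted PAoI of always-charged sensors, can be approximated in time polynomial in $K$ and quasi-polynomial in $1/\varepsilon$. Under ETH, the exponent of the quasi-polynomial factor is optimal up to a factor $O(\ln\ln(1/\varepsilon))$. The obstruction is that weighted success probabilities can test many power sums of the active nodes' parameters simultaneously.

## Appendix

### A. Proof of Lemma 1

*1) Linear equations.* Give each clause four unknowns with values $\pm1$: a copy of each of its three variables, and a slack. Require that the three copies, signed by the polarities of their literals, sum with the slack to zero. This is possible exactly when the literals are not all equal.

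For consecutive occurrences of a variable, require that the difference of the two copies is zero. The resulting system is solvable if and only if the formula is satisfiable. Every left-hand side has absolute value at most 4.

Form a multigraph with one vertex per clause, holding its four unknowns, and one further pendant vertex per clause. A clause equation is an edge to the pendant vertex. A copy equation is an edge between its two clauses. There are $2m$ vertices and no loops, and all degrees are at most 7. Every unknown in an equation is held by an endpoint of its edge.

*2) Locations and moduli.* Let $T=k^{10000}$ and $b_a=a(a+T)$, so that

$$
b_a-b_{a'}=(a-a')(T+a+a'). \tag{6}
$$

For $2\le j\le10k$, write $T+j=\mu_j\nu_j$, where $\nu_j$ collects the prime factors at most $10k$ and $\mu_j$ collects the larger ones. A prime above $10k$ divides at most one of the numbers $T+j$, and no non-zero difference $a-a'$. Hence the $\mu_j$ are pairwise coprime. Also, for $a\ne a'$,

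$$
\mu_j\mid b_a-b_{a'}\ \text{ if } a+a'=j,\qquad \gcd(\mu_j,\,b_a-b_{a'})=1\ \text{ otherwise.} \tag{7}
$$

Call $j$ *bad* if $\nu_j>\sqrt T$. Every other $j$ has $\mu_j\ge\sqrt T$.

To count the bad indices, fix a prime $p\le10k$ and choose $j_p$ so that $T+j_p$ contains the highest power of $p$. That power is at most $2T$. For $j\ne j_p$, the power of $p$ in $T+j$ divides $j-j_p$, and $\prod_{j\ne j_p}|j-j_p|$ divides $(10k)!$. There are $o(k)$ primes up to $10k$, so

$$
\prod_j\nu_j\le(10k)!\,(2T)^{o(k)} .
$$

Taking logarithms shows that at most $k/500+o(k)\le k/50$ indices are bad.

*3) Placing the vertices.* Let $h=\lceil\log_2k\rceil$ and $W=\{2k+1,\dots,3k\}$. We place the vertices at locations in $W$, one at a time. An edge whose endpoints are at $a$ and $a'$ is *carried* by the pair $\{a,a'\}$. A location $a$ is forbidden for the next vertex in three cases.

- It already holds $8kh$ vertices. This excludes at most $2m/(8kh)\le k/4$ locations.
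- Some placed neighbor is at $a'$, and $a=a'$ or $a+a'$ is bad. This excludes at most $7(1+k/50)$ locations.
- Some placed neighbor is at $a'$, and $\{a,a'\}$ already carries at least $1600h$ edges. At most $56kh$ edges meet a location, so this excludes at most $7\cdot56k/1600<k/4$ locations.

Fewer than $k$ locations are excluded, so the placement succeeds. At the end, each pair carries at most $1600h+7$ edges, and a pair with a bad sum carries none.

For distinct $a,a'\in W$, number the equations carried by the pair from zero. Let $\Gamma_{a,a'}$ be the linear form obtained by multiplying the $t$-th left-hand side by $8^t$ and summing. It vanishes only if all these equations hold, because otherwise the first non-zero left-hand side would be divisible by 8. If the pair carries an equation, then

$$
|\Gamma_{a,a'}|<8^{1600h+7}\le\sqrt T\le\mu_{a+a'} .
$$

Thus its equations hold if and only if $\Gamma_{a,a'}\equiv0\pmod{\mu_{a+a'}}$.

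*4) Items.* Let $\Delta=(5k)!\prod_j\nu_j$. The number $2\Delta$ is coprime to every $\mu_j$.

Each unknown $y$ becomes an item at the location $a$ of its vertex. By the Chinese remainder theorem, choose $0\le\ell_y<2\Delta\prod_j\mu_j=k^{O(k)}$ such that:

- $\ell_y$ is divisible by $2\Delta$;
- if $j-a\in W\setminus\{a\}$, then $\ell_y$ is congruent modulo $\mu_j$ to the coefficient of $y$ in $\Gamma_{a,j-a}$;
- for every other $j$, $\ell_y$ is divisible by $\mu_j$.

For all signs and all distinct $a,a'\in W$, it follows that

$$
u_a+u_{a'}\equiv\Gamma_{a,a'}\pmod{\mu_{a+a'}},\qquad \mu_j\mid u_a\ \text{ if } j-a\notin W\setminus\{a\}. \tag{8}
$$

At each of the $4k$ locations outside $W$, put items with labels $1,1,2,4,\dots,2^{B-1}$. Their signed sums are all the even integers in $[-2^B,2^B]$. Choose $B=O(k\ln k)$ such that

$$
2^B\ge 8m\,\Delta\Big(\prod_j\mu_j\Big)\,b_{5k}^{4k}. \tag{9}
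$$

There are $4m+4k(B+1)=\Theta(m)$ items, and the construction takes polynomial time.

*5) Proof of part 1.* Give the unknowns the signs of a solution, so that every $\Gamma_{a,a'}$ vanishes. For any integer polynomial $P$, the sum $\sum_{a\in W}u_aP(b_a)$ is divisible by $2\Delta$. Pairing $a$ with $j-a$ and using (7) and (8) shows that it is also divisible by each $\mu_j$.

For each location $q\notin W$, define

$$
P_q(x)=\prod_{q'\notin W,\ q'\ne q}(x-b_{q'}),\qquad u_q=-\frac{\sum_{a\in W}u_aP_q(b_a)}{P_q(b_q)} .
$$

By (6), the denominator divides $(5k)!\prod_j(T+j)=\Delta\prod_j\mu_j$. Hence $u_q$ is an even integer. By (9), $|u_q|\le2^B$, so the items at $q$ can be signed to produce it.

Now $\sum_{a=1}^{5k}u_aP_q(b_a)=0$ for each $q\notin W$. The $P_q$ form a basis of the polynomials of degree below $4k$, which proves part 1.

*6) Proof of part 2.* Fix distinct $a,a'\in W$ and let $j=a+a'$. Partition the locations $q$ according to the value of $|2q-j|$. These values have the same parity and are below $6k$, so there are at most $3k$ classes. Each class is a singleton or a pair $\{q,j-q\}$, and one class is $\{a,a'\}$.

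Let $P(x)$ be the product of the factors $x-b_q$, with one representative $q$ from every other class. Its degree is below $3k$, so $\sum_qu_qP(b_q)=0$. Modulo $\mu_j$, equation (7) reduces this to

$$
(u_a+u_{a'})P(b_a)\equiv0,
$$

and shows that $P(b_a)$ is invertible. By (8), the equations carried by $\{a,a'\}$ hold. Every equation is carried by some pair, so the formula is satisfiable. ∎

### B. Proof of Lemma 2

Take the items of Lemma 1. Let $n=2|Y|$, $b=\max_ab_a$, $\ell=\max_y\ell_y$ and

$$
G=n\ell^2(4b)^{5k}=k^{O(k)}.
$$

Choose $\rho=k^{-C_0}$, where the absolute integer constant $C_0$ is large enough that

$$
8b\rho\le n^{-10},\qquad \rho^k\le\frac1{8nG}.
$$

Put $\eta=\rho^{4k}$ and $\gamma=\rho^{7k}/4$. Then $\eta\ell\le\eta G\le1/8$. Since $n=\Theta(k^2\ln k)$, we have $5k\le n$ and $\ln(1/\gamma)=O(k\ln k)=O(\sqrt{n\ln n})$.

Each item $y$ produces two numbers, $\rho(b_{a(y)}+\eta\ell_y)$ and $\rho b_{a(y)}$. Both lie in $(0,n^{-10}]$. Denote their signs by $\sigma_y$ and $\sigma_y'$, and let $n_a=\sum_{a(y)=a}(\sigma_y+\sigma'_y)$. For $1\le i\le5k$, the binomial theorem gives

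$$
2M_i=\rho^i\Big(\sum_an_ab_a^i+\eta\,iI_{i-1}+\eta^2E_i\Big),\qquad |iI_{i-1}|\le G,\quad|E_i|\le G. \tag{10}
$$

*1) Satisfiable formula.* Take $\sigma_y$ from part 1 of Lemma 1 and set $\sigma_y'=-\sigma_y$. All $n_a$ vanish. For $i\le4k$, equation (10) gives $|2M_i|\le\rho^i\eta^2G$. For $i>4k$, subtracting the two powers belonging to each item gives $|2M_i|\le n\eta\ell(2b\rho)^i$. Using $i\le2^i$ and $4b\rho\le1/2$, we obtain

$$
\|M\|\le\eta^2G+n\eta\ell(4b\rho)^{4k}\le2G\rho^{8k}=8G\rho^k\gamma\le\gamma/n .
$$

*2) Unsatisfiable formula.* Suppose first that some $n_a$ is non-zero. The $b_a$ are distinct and positive, so the Vandermonde determinant shows that $\sum_an_ab_a^i$ is a non-zero integer for some $1\le i\le5k$. Then $|2M_i|\ge\rho^{5k}(1-2\eta G)\ge2\gamma$.

If all $n_a$ vanish, Lemma 1 gives an index $1\le i\le3k$ with $|I_{i-1}|\ge1$. Then $|2M_i|\ge\rho^{3k}\eta(1-\eta G)\ge2\gamma$.

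In both cases $\bar M\ge\gamma$. Finally,

$$
\sum_{i>n}i|M_i|\le\sum_{i>n}i\,n^{1-10i}\le n^{-n}\le\gamma,
$$

so $\|M\|\le\frac12n(n+1)\bar M+\gamma\le n^2\bar M$. ∎

### C. Proof of Lemma 3

Sums over nodes run from 1 to $n$ unless stated otherwise. All series converge absolutely, and $\|M\|\le1$, because $z_j\le n^{-10}$.

*1) Success probabilities.* In network (2), $s_0=n^{-9}$ and $s_j=1-z_j$. For $0\le l\le n$ and $1\le j\le n$, define

$$
\psi_{lj}=\ln(1+s_l\beta_j)=\ln\frac{1-(1-s_l)z_j}{1-z_j}=\sum_{i\ge1}\frac{1-(1-s_l)^i}{i}\,z_j^i . \tag{11}
$$

The coefficients lie in $[0,s_l]$ and the first equals $s_l$. Therefore $s_lz_j\le\psi_{lj}\le2s_lz_j$, and

$$
d_l:=\frac12\sum_j\sigma_j\psi_{lj}=\sum_{i\ge1}\frac{1-(1-s_l)^i}{i}\,M_i,\qquad|d_l|\le s_l\|M\|. \tag{12}
$$

By (1), every $l\in S_\sigma$ has $p_l(S_\sigma)=\kappa_le^{-d_l}$, where

$$
\kappa_0=e^{-s_0-\frac12\sum_j\psi_{0j}},\qquad \kappa_l=\frac{1+\theta_l}{1+s_l}\,e^{-s_l-\frac12\sum_j\psi_{lj}}\quad(l\ge1).
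$$

These constants do not depend on $\sigma$ and lie in $[1/15,1]$.

*2) Weights.* Let $g_0=n^9$, and define $g_1,\dots,g_n$ by the linear system

$$
g_j=g_0\psi_{0j}+\frac12\sum_lg_l\psi_{lj}. \tag{13}
$$

Its matrix is non-negative, with row sums at most $n^{-9}$. Its constant terms lie in $[z_j,2z_j]$. Hence it has a unique solution, which satisfies $z_j\le g_j\le4n^{-10}$. Set

$$
w_l=g_l/\kappa_l\quad(0\le l\le n),\qquad c_0=g_0\kappa_0,\qquad c_j=g_j\kappa_j/4\quad(1\le j\le n).
$$

Then $F^\circ=g_0+\frac12\sum_jg_j\in[n^9,n^9+1]$. If $0\notin S$, then $F(S)\le\sum_jw_j\le60n^{-9}\le1$.

Since $z_j\ge\rho=n^{-O(1)}$, all these numbers have the stated magnitudes. Iterating (13) converges geometrically, so they can be computed as claimed.

*3) Cancellation of the linear terms.* Multiplying (13) by $\sigma_j/2$ and summing gives

$$
\frac12\sum_j\sigma_jg_j=g_0d_0+\frac12\sum_jg_jd_j . \tag{14}
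$$

We have $F(S_\sigma)=g_0e^{-d_0}+\frac12\sum_j(1+\sigma_j)g_je^{-d_j}$. Put $\chi(x)=e^{-x}-1+x$ and $D=\frac12\sum_j\sigma_jg_jd_j$. By (14),

$$
F(S_\sigma)-F^\circ=-D+g_0\chi(d_0)+\frac12\sum_j(1+\sigma_j)g_j\chi(d_j).
$$

Since $\chi(x)\le x^2$ for $|x|\le1$, the bound in (12) yields

$$
F(S_\sigma)-F^\circ\le-D+5n^{-9}\|M\|^2 . \tag{15}
$$

*4) The quadratic term.* By (11) and (13), $g_j=\sum_{t\ge1}\alpha_tz_j^t$, where

$$
\alpha_t=\frac{1-(1-s_0)^t}{ts_0}+\frac12\sum_lg_l\frac{1-z_l^t}{t}.
$$

The first term lies in $[1-ts_0,1]$ and the second in $[0,2n^{-9}]$. Thus $|\alpha_t-1|\le2n^{-9}t$.

For $j\ge1$, equation (12) reads $d_j=\sum_iM_i(1-z_j^i)/i$. Substituting both series into $D$ gives

$$
D=\sum_{i,t\ge1}\alpha_t\frac{M_i}{i}\,(M_t-M_{t+i}).
$$

Let $D_0$ be this sum with every $\alpha_t$ replaced by one. Then

$$
|D-D_0|\le2n^{-9}\sum_i|M_i|\sum_tt\,\big(|M_t|+|M_{t+i}|\big)\le4n^{-9}\|M\|^2 . \tag{16}
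$$

In $D_0$, the sum over $t$ telescopes to $Z_i=M_1+\dots+M_i$. With $Z_0=0$, we have $2M_iZ_i=M_i^2+Z_i^2-Z_{i-1}^2$. Summation by parts gives

$$
D_0=\sum_{i\ge1}\frac{M_iZ_i}{i}=\frac12\sum_{i\ge1}\frac{M_i^2}{i}+\frac12\sum_{i\ge1}\frac{Z_i^2}{i(i+1)} . \tag{17}
$$

Equations (15)–(17) prove (3). The first expression in (17) also shows that $D_0\le\|M\|^2$.

*5) Peak age.* Replacing $\sigma$ by $-\sigma$ reverses the sign of every $d_l$. The rate vector in (4) therefore has entries

$$
r_0=\kappa_0\cosh d_0\ge\kappa_0,\qquad r_j=\tfrac12\kappa_je^{-\sigma_jd_j}.
$$

Consequently,

$$
f(r)\le g_0+\frac12\sum_jg_je^{\sigma_jd_j}\le F^\circ+D+\frac12\sum_jg_jd_j^2\le F^\circ+(1+6n^{-9})\|M\|^2 .
$$

This proves (4). ∎

### D. Proof of Theorem 1

For every $r\in\mathcal R$ we have $w\cdot r\le F^*$. The Cauchy–Schwarz inequality therefore gives, in any network,

$$
A_p^*\,F^*\ge\Big(\sum_i\sqrt{c_iw_i}\Big)^2 . \tag{18}
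$$

Apply Lemmas 2 and 3. The right-hand side of (18) is then $(F^\circ)^2$.

If the formula is satisfiable, (4) bounds $A_p^*$ from above, and (18) then bounds $F^*$ from below:

$$
A_p^*\le F^\circ+\frac{2\gamma^2}{n^2},\qquad F^*\ge F^\circ-\frac{2\gamma^2}{n^2}. \tag{19}
$$

If it is unsatisfiable, (3) shows that every $\sigma$ satisfies

$$
F(S_\sigma)\le F^\circ-\frac{\bar M^2}{2n}+\frac{\bar M^2}{n^4}\le F^\circ-\frac{\gamma^2}{4n}.
$$

Sets without node 0 have value at most one. Together with (18), this gives

$$
F^*\le F^\circ-\frac{\gamma^2}{4n},\qquad A_p^*\ge F^\circ+\frac{\gamma^2}{4n}. \tag{20}
$$

For both problems, (19) and (20) are separated by at least $F^\circ\gamma^2/(16n^{10})$.

Round the weights, the priorities and $F^\circ$ to rationals with relative error at most $\gamma^2n^{-11}$. Each optimum changes by at most the same relative amount. For large $n$, any $\varepsilon$-approximation with $\varepsilon\le\gamma^2n^{-11}$ still distinguishes the two cases. By Lemma 2, $\varepsilon=\exp(-C\sqrt{K\ln K})$ meets this condition for a large absolute constant $C$. Increasing $C$ if necessary puts all parameters in $[K^{-C},K^C]$.

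The reduction takes polynomial time and has $K=\Theta(m)$. This proves part 1.

At this accuracy, $L^2/\ln L\le2C^2K$. An algorithm as in part 2 with a sufficiently small $c'$ would therefore contradict part 1. ∎

### E. Proof of Lemma 4

Let $S^*$ be optimal. Form $X\subseteq S^*$ by keeping each node independently with probability $1/2$. Since $(1+a)/2\ge\sqrt a$ for $a\ge0$,

$$
F^*\ge\mathbb E[F(X)]=\frac12\sum_{i\in S^*}w_i\,p_{i/i}\prod_{j\in S^*\setminus\{i\}}\frac{1+(1+s_i\beta_j)^{-1}}2\ge\frac12\sum_{i\in S^*}w_i\,p_{i/i}\sqrt{\pi_i(S^*)} .
$$

A node with $\pi_i(S^*)<\varepsilon^2$ satisfies $\pi_i(S^*)\le\varepsilon\sqrt{\pi_i(S^*)}$. All such nodes together therefore contribute at most $2\varepsilon F^*$ to $F(S^*)$. Removing them can only increase the success probabilities of the others. The remaining set is the required $S^\circ$. ∎

### F. Proof of Lemma 5

In a set with an admissible signature, the light nodes satisfy $\sum x_j\le4L+\varepsilon\le5L$.

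*1) Accuracy.* For the light nodes, expand $\ln(1+tx_j)$ up to degree $R$. There are four contributions to $|\phi_U(t)-\phi_{U'}(t)|$.

- The heavy nodes can be paired so that their values differ by at most $\zeta$. They contribute at most $4L\zeta/\tau\le\varepsilon$.
- The first power sums of the light nodes differ by at most $\varepsilon$.
- For $r\ge2$, rounding $x_j^r$ down loses at most $\min\{\zeta,x_j^2\}\le x_j\sqrt\zeta$. The powers $2,\dots,R$ thus contribute at most $5LR\sqrt\zeta\le\varepsilon$.
- The series is alternating, so the remainders for the two sets total at most $10L\tau^R\le\varepsilon$.

These add up to at most $4\varepsilon$.

*2) Counting.* We have $\ln(1/\zeta)=O(L)$ and $R=O(L/\ln(1/\tau))$. The first sum takes at most $Ke^{O(L)}$ values. Each other sum takes at most $5L/\zeta+1=e^{O(L)}$ values. Each heavy entry takes at most $\min\{K,e^{O(L)}\}$ values, because $x_j\le\varepsilon^{-2}$. The number of admissible signatures is therefore at most

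$$
K\exp\Big(O\Big(\frac{L^2}{\ln(1/\tau)}+\frac L\tau\min\{\ln K,L\}\Big)\Big).
$$

If $\tau=1/2$, then $L/\ln K\le4$ and the exponent is $O(L^2)=O(\Lambda)$. Otherwise $\ln K=\tau^2L$. The second term is then $\tau L^2\le L^2/\ln(1/\tau)$, and $\ln(1/\tau)=\Theta(\ln(2+L/\ln K))$. The exponent is again $O(\Lambda)$. ∎

### G. Proof of Theorem 2

Note that $L=O(\Lambda)$, so factors polynomial in $1/\varepsilon$ are absorbed in $e^{O(\Lambda)}$.

*1) The DPP decision.* The signature of a disjoint union is determined by the signatures of its parts, and admissibility is inherited by subsets. Step 1 of Algorithm 1 can thus be done by scanning $J$ and keeping one set per admissible signature.

For each $g$, Step 2 is the same scan, keeping the set with the largest additive objective for each signature. By Lemma 5, all pivots together require $K^4e^{O(\Lambda)}$ operations.

Consider the pivot of the set $S^\circ$ from Lemma 4, and let $U^\circ=S^\circ\setminus\{i_0\}$. The bound $\pi_{i_0}(S^\circ)\ge\varepsilon^2$ gives $\phi_{U^\circ}(1)\le2L$. In particular, $U^\circ\subseteq J$.

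Since $\ln(1+x)$ is increasing and is at least $x/2$ on $[0,1]$, the set $U^\circ$ has at most $4L/\tau$ heavy nodes, and its light nodes satisfy $\sum x_j\le4L$. Its signature $g$ is therefore admissible.

Let $U$ be the set found for $g$ in Step 2. By (5) and Lemma 5,

$$
\begin{aligned}
F(U\cup\{i_0\})&\ge e^{-4\varepsilon}\sum_{i\in U\cup\{i_0\}}v_ie^{-\phi_{U_g}(t_i)}\\
&\ge e^{-4\varepsilon}\sum_{i\in S^\circ}v_ie^{-\phi_{U_g}(t_i)}\ge e^{-8\varepsilon}F(S^\circ)\ge(1-10\varepsilon)F^* .
\end{aligned}
$$

Running the algorithm with $\varepsilon/10$ proves part 1.

*2) The PAoI problem.* Let $\bar r\in\mathcal R$ be the rate vector of uniform time sharing, so that $\bar r_i=p_{i/i}/K$. Then $f(\bar r)\le KA_p^*$. Start from $r=\bar r$, put $\omega=\varepsilon^3/(4K^2)$, and repeat the following steps.

- Set $w_i=c_i/r_i^2$, and use part 1 to find $S$ with $F(S)\ge(1-\varepsilon)F^*$.
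- Set $q=(1-\varepsilon)p(S)+\varepsilon\bar r$. If $w\cdot q<(1+\varepsilon)f(r)$, stop.
- Otherwise replace $r$ by $(1-\omega)r+\omega q$.

Throughout, $r$ is an explicit convex combination of vectors $p(S)$, and $r_i\ge\varepsilon p_{i/i}/K$. Hence $y_i=q_i/r_i-1$ satisfies $|y_i|\le K/\varepsilon$.

When the iteration continues, $\sum_i(c_i/r_i)y_i=w\cdot q-f(r)\ge\varepsilon f(r)$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the new objective value is at most

$$
f(r)\big(1-\omega\varepsilon+2\omega^2K^2/\varepsilon^2\big)=f(r)\,(1-\omega\varepsilon/2).
$$

The iteration therefore stops after $O(K^2\varepsilon^{-4}\ln K)$ rounds.

At termination,

$$
(1-\varepsilon)^2F^*\le w\cdot q<(1+\varepsilon)f(r).
$$

For the current weights, (18) reads $A_p^*F^*\ge f(r)^2$. Combining the two inequalities gives

$$
f(r)\le\frac{1+\varepsilon}{(1-\varepsilon)^2}A_p^*\le(1+4\varepsilon)A_p^* .
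$$

Running the iteration with $\varepsilon/4$ proves part 2. ∎

## References

[1] Z. Chen, N. Pappas, E. Björnson, and E. G. Larsson, "Optimizing information freshness in a multiple access channel with heterogeneous devices," arXiv:1910.05144.

[2] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," in *Proc. ACM MobiHoc*, 2018.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] N. Jones and E. Modiano, "Minimizing age of information in spatially distributed random access wireless networks," arXiv:2212.03998.

[5] J. Dams, M. Hoefer, and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," in *Proc. ACM SPAA*, 2012.

[6] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269.

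[7] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, vol. 162, 2015.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart, "Optimal learning via the Fourier transform for sums of independent integer random variables," arXiv:1505.00662.

[9] V. Gandikota, B. Ghazi, and E. Grigorescu, "NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem," arXiv:1611.03069.

[10] L. Chen, L. Tao, and J. Verschae, "Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$," arXiv:2107.06261.

[11] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, "Tight bounds for graph homomorphism and subgraph isomorphism," in *Proc. ACM-SIAM SODA*, 2016.

[12] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

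[13] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.
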